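\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bbeta}{\boldsymbol \beta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{teo}{Theorem}
\newtheorem{definition}[teo]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{\bf Causal generalized linear models are identifiable for all but finitely many effect sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pearson risk of a generalized linear model has recently been proposed as a means of finding the causal parents of a target variable from a single environment. The uniqueness result behind this proposal excludes an unspecified null set of distributions, and so gives no guarantee for any particular system. In this paper, we fix arbitrary mechanisms for all other variables, observed or hidden, and vary one number: the size of the effect of the parents on the target. We consider any exponential family with known dispersion and at least three support points, together with bounded and possibly misspecified regression bases. Under a mild condition on the intercept, two moment conditions identify the parents for all but finitely many effect sizes in a bounded range. The number of exceptions is bounded uniformly over the mechanisms, and a polynomial sample size suffices for most effect sizes. For a Poisson target, we prove identifiability without any boundedness or moment assumption. Examples show that exceptional effect sizes do occur, that binary targets must be excluded, and that the ordinary Pearson risk can accept a non-causal Poisson model at every effect size.
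\end{abstract}

\section{Introduction}

Many empirical studies ask which of the recorded variables are direct causes of a response. Predictive accuracy does not answer this question, since the effects of a response often predict it better than its causes do. Structural causal models \citep{pearl09} make the question precise, but an observational distribution is in general compatible with several answers.

One source of further information is heterogeneity. Invariant causal prediction \citep{peters16} retains the sets of covariates whose relation with the target is stable across environments, and \citet{kook24} extend it to general response types. These methods leave the mechanisms of the covariates free. Their drawback is the need for several, sufficiently different, environments.

A second source is the form of the conditional distributions. \citet{park18} identify a causal graph from overdispersion when every node has a known quadratic variance function. More recent results cover conditionally parametric models \citep{bodik25a}, semiparametric generalized linear models with nonlinear predictors \citep{song26} and mixed ordinal and exponential family models \citep{mishra26}, while \citet{deng26} give finite sample guarantees for graphs of generalized linear models. One environment is enough for these results, but they also restrict the mechanisms of the descendants of the target. \citet{bodik25b} restrict the target alone, and observe that the intersection of all plausible parent sets is contained in the true one. To obtain equality, they rule out sets containing children by further conditions, such as identifiability of the whole system.

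The work closest to ours is \citet{polinelli24}. They assume a generalized linear model with known dispersion for the target and leave the other mechanisms free. Their Theorem~3 states that a population maximum likelihood fit is causal exactly when its Pearson risk equals the dispersion. The proof sets aside a null set of distributions, which is not specified, and infers correct specification from the information matrix identity, which does not follow in general. The exceptions matter. We will see that the statement fails on an open set of logistic models, and that for some simple children of a Poisson target it fails whatever the causal coefficients are.

This paper proves a uniqueness theorem that holds for \emph{every} choice of the other mechanisms, with hidden variables allowed and without faithfulness. We write the causal predictor as $\alpha+sZ$ and show that only finitely many effect sizes $s\in[0,1]$ are exceptional. For bounded bases, a candidate model at distance $\delta$ from $Z$ passes two moment conditions for at most $O(\log(1/\delta))$ values of $s$, and fails them by an explicit margin for most other values. We are not aware of an earlier single-environment result of this kind.

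Several ingredients are classical. Overdispersion of mixtures as a consequence of convexity goes back to \citet{molenaar66} and \citet{shaked80}. Our second moment condition is a weighted form of the information matrix identity of \citet{white82}, on which \citet{polinelli24} also draw. Proving a generic property by exhibiting a nonzero analytic function is familiar from work on faithfulness \citep{meek95,boeken24}. There, all mechanisms may be varied in the search for a nonzero value. Here they are fixed, and the main step is to show that none of them can make both conditions hold identically in $s$.

In section~\ref{sec:model}, we define the model, characterize the causal predictor and derive a search algorithm with a sample size guarantee. Section~\ref{sec:examples} examines the limits of these results through examples, including Poisson and logistic regression.

\section{Causal generalized linear model}\label{sec:model}

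We first embed a given system in a family indexed by the effect size. We then characterize the causal model, with and without a regression basis, and turn the characterization into an algorithm.

\subsection{Structural equation model with varying effect size}

Let $Y$ be the target and $\bX=(X_1,\ldots,X_p)^\top$ the observed covariates. We write $EDF(\theta)$ for the distribution with density $\exp\{(y\theta-b(\theta))/a\}$ with respect to a fixed measure. The dispersion $a>0$ is known, and $\theta$ ranges over the interior $\Theta$ of the natural parameter space. The mean is $\dot b(\theta)$ and the variance is $a\ddot b(\theta)=aV(\dot b(\theta))>0$. We take the family to be steep, that is, $\dot b(\Theta)$ is the interior of the convex hull of the support. This holds for all the usual families.

\begin{definition}\label{def:model}
A structural equation model with effect size $s\ge0$ is an acyclic structural causal model on $Y$, $\bX$ and possibly some hidden variables, such that:
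\begin{enumerate}
\item given the vector $U$ of all its non-descendants, $Y\sim EDF(f^*)$ with $f^*=\alpha+sZ$, where $\alpha\in\Theta$ and $Z$ is a function of the parents of $Y$;
\item the structural equations and noise distributions of all other variables are arbitrary and do not depend on $s$.
\end{enumerate}
\end{definition}

Let $P_s$ and $\E_s$ denote the joint law and its expectation. Under $P_0$, the variables $Y$ and $Z$ are independent. Since only the mechanism of $Y$ changes with $s$,
\[
L_s=\frac{dP_s}{dP_0}=\exp\Big\{\frac{sZY-b(\alpha+sZ)+b(\alpha)}{a}\Big\}.
\]
In particular, all $P_s$ have the same null sets. We identify random variables that agree almost surely.

To each $S\subset\{1,\ldots,p\}$ we attach a finite dimensional space $\F_S$ of functions of $\bX_S$ that contains the constants, such as a linear or additive spline model. It need not describe $Y$ given $\bX_S$ correctly. The population fit $f_S\in\F_S$, which depends on $s$, is defined by the score equations
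\begin{equation}\label{eq:score}
\E_s\big[h\,(Y-\dot b(f_S))\big]=0\qquad\mbox{for all }h\in\F_S.
\end{equation}
The expected log-likelihood is strictly concave, so there is at most one solution. We will refer to the following conditions, in which $B\ge1$ and $K\subset\Theta$ is a compact interval.
\begin{enumerate}
\item[(A1)] $\E Z=0$, $|Z|\le B$, and $\alpha+sZ\in K$ for all $s\in[0,1]$.
\item[(A2)] $\|h\|_\infty^2\le B^2\,\E_0h^2$ for all $h\in\F_S$, and for all $s\in[0,1]$ the fit $f_S$ exists and takes values in $K$.
\item[(A3)] The parents form a set $\PA\subset\{1,\ldots,p\}$, $Z\in\F_\PA$, and $Z$ is not a function of $\bX_S$ for any $S\not\supset\PA$.
\end{enumerate}
Centring $Z$ only defines the intercept, and the range $[0,1]$ only fixes the scale of $Z$. The last part of (A3) holds if $\bX$ has a positive density with respect to a product measure and $Z$ depends on each parent. The inequality in (A2) holds, for some $B$, for any bounded basis.

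When $\Theta=\mathbb R$, as for Poisson, binomial and normal targets, the rest of (A2) holds for some $K$ as soon as the fit exists for one $s$. Indeed, let $y_-<y_+$ be the possibly infinite endpoints of the support. The fit exists exactly when the asymptotic slope of the expected log-likelihood, which is proportional to $\E_s[(Y-y_+)h^++(y_--Y)h^-]$, is negative in every direction $h\ne0$. The integrand is nonpositive, so this property depends only on the null sets. The fit is continuous in $s$ by the implicit function theorem, hence bounded on $[0,1]$.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, may change from line to line, and depend only on the family, $K$ and $B$. In proofs we take $a=1$, which amounts to replacing $Y$ and $b$ by $Y/a$ and $b/a$.

\subsection{Characterization by two moment conditions}

Let $R_S=(Y-\dot b(f_S))^2/\ddot b(f_S)$ be the squared Pearson residual, so that the Pearson risk is $\E_sR_S$. Let $\Phi(m)=m^2+aV(m)$ be the second moment of the family as a function of its mean. We define
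\begin{align*}
D_1(s)&=\E_s\big[Y^2-\Phi(\dot b(f_S))\big],\\
D_2(s)&=\E_s\big[(f_S-\E_sf_S)^2\,(R_S-a)\big],
\end{align*}
and call $S$ \emph{balanced} at $s$ if $D_1(s)=D_2(s)=0$. The first condition says that the fitted model reproduces the marginal variance of $Y$. The second says that the Pearson risk equals $a$ when the covariates are reweighted by $(f_S-\E_sf_S)^2$.

The next theorem collects two standard facts. The first is the argument of Theorem~2 in \citet{polinelli24}. The second is the inequality of \citet{pearson16} between skewness and kurtosis.

\begin{teo}\label{th:basic}
\begin{enumerate}
\item Under (A1) and (A3), the fit $f_\PA$ equals $f^*$ and $\PA$ is balanced, for every $s\in[0,1]$.
\item If the family has at least three support points, then $\Phi''>0$.
\end{enumerate}
\end{teo}
\begin{proof}
Given $\bX_\PA$, the target has mean $\dot b(f^*)$ and variance $\ddot b(f^*)$. Conditioning on $\bX_\PA$ therefore gives \eqref{eq:score} and $D_1=D_2=0$.

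Let $\kappa_j$ be the cumulants of $EDF(\theta)$ and let $T$ be the corresponding standardized variable. Since $d/dm=\kappa_2^{-1}d/d\theta$,
\[
\Phi''(\dot b(\theta))=2+\frac{\kappa_4}{\kappa_2^2}-\frac{\kappa_3^2}{\kappa_2^3}=\E\big[(T^2-T\,\E T^3-1)^2\big].
\]
This vanishes only if $T$ is supported on the two roots of a quadratic.
\end{proof}

For the converse, put $\mu=\dot b(\alpha)$ and $w=(Y-\mu)^2/(a\ddot b(\alpha))$, so that $\E_0[w|Z]=1$. We measure the distance $\delta_S\ge0$ from a candidate model to the causal one by
\[
\delta_S^2=\min_{h\in\F_S}\E_0\big[w\,(Z-h)^2\big]\le B^2.
\]
If $\mu$ is not an atom of the family, then $w>0$ almost surely, and $\delta_S=0$ exactly when $Z\in\F_S$. This is no restriction for continuous families, and it excludes at most countably many intercepts otherwise. Our main result is the following.

\begin{teo}\label{th:main}
Suppose that the family has at least three support points, that (A1) and (A2) hold, and that $\delta_S>0$. Put $\Lambda=\log(2B/\delta_S)$. Then, whatever the mechanisms of the other variables,
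\begin{enumerate}
\item $S$ is balanced for at most $C\Lambda$ values of $s\in[0,1]$;
\item for each $\eta\in(0,1/2]$, we have $\max\{|D_1(s)|,|D_2(s)|\}\ge\eta^{C\Lambda}$ for all $s\in[0,1]$ outside a set of Lebesgue measure at most $\eta$.
\end{enumerate}
\end{teo}
\begin{proof}
We show that $D_1$ and $D_2$ are analytic with uniform bounds, and that they cannot both be uniformly small near $s=0$.

\medskip\noindent\emph{Step 1: analytic extension.} Choose $t\le C$ with $B^2P_0(|Y|>t)\le1/2$. By (A2), $\E_0[h^2;|Y|\le t]\ge\E_0h^2/2$ for $h\in\F_S$. As $L_s\ge c$ on $\{|Y|\le t\}$,
\begin{equation}\label{eq:norm}
\E_sh^2\ge c\,\E_0h^2\ge cB^{-2}\|h\|_\infty^2\qquad(h\in\F_S,\ s\in[0,1]).
\end{equation}
Let $\psi$ be a $P_0$-orthonormal basis of $\F_S$. By (A2), its Euclidean norm satisfies $|\psi|\le B$, and so $\dim\F_S=\E_0|\psi|^2\le B^2$. Write $f_S=\bbeta(s)^\top\psi$, fix $s_0\in[0,1]$ and put $\bbeta_0=\bbeta(s_0)$.

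The function $b$ is holomorphic, with $\ddot b\neq0$, on a complex neighbourhood of $K$. For a small constant $r$ and complex $s$ with $|s-s_0|<r$,
\begin{equation}\label{eq:dom}
|L_s|\le CL_{s_0}e^{rB|Y|},\qquad \E_{s_0}\big[(1+Y^4)e^{rB|Y|}\big]\le C.
\end{equation}
Hence the score $M(s,\bbeta)=\E_0[L_s\psi\,(Y-\dot b(\bbeta^\top\psi))]$ is holomorphic and bounded by $C$ on the complex domain $|s-s_0|<r$, $|\bbeta-\bbeta_0|<r$. So are the expressions for $D_1$ and $D_2$, with $\bbeta^\top\psi$ in place of $f_S$ and $\E_0[L_s\,\cdot\,]$ in place of $\E_s$.

By \eqref{eq:norm}, the matrix $H=-\partial_{\bbeta}M(s_0,\bbeta_0)=\E_{s_0}[\ddot b(f_S)\psi\psi^\top]$ has eigenvalues at least $c$. Put $T_s(\bbeta)=\bbeta+H^{-1}M(s,\bbeta)$. On the domain of radius $r/2$, Cauchy's estimates give
\[
\|\partial_{\bbeta}T_s(\bbeta)\|\le C(|s-s_0|+|\bbeta-\bbeta_0|),\qquad |T_s(\bbeta_0)-\bbeta_0|\le C|s-s_0|.
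\]
We can thus choose a constant $r_1$, and then a constant $\rho$, such that $T_s$ maps the ball $|\bbeta-\bbeta_0|\le r_1$ into itself with Lipschitz constant $1/2$ whenever $|s-s_0|<\rho$. Its fixed point is the uniform limit of the iterates started at $\bbeta_0$. It is therefore holomorphic in $s$ and real for real $s$, and it equals $\bbeta(s)$ on $[0,1]$ by uniqueness of the fit.

These local extensions agree on overlaps. Consequently, $D_1$ and $D_2$ are holomorphic and bounded by a constant $C_0\ge1$ on the complex $\rho$-neighbourhood $\Omega$ of $[0,1]$, and $|\bbeta'(s)|\le C$ on $[0,1]$.

\medskip\noindent\emph{Step 2: zero effect size.} Put $u_s=f_S-\alpha$, $\epsilon=\|u_0\|_\infty$, $\xi=Y-\mu$ and $v=\ddot b(\alpha)$. For $\alpha+t\in K$, let
\[
\Psi(t)=\Phi(\dot b(\alpha+t))-\Phi(\mu)-\Phi'(\mu)\big(\dot b(\alpha+t)-\mu\big).
\]
By Theorem~\ref{th:basic}, $\Psi(t)\ge ct^2$ and $\Psi(t)=\kappa t^2+O(|t|^3)$, with $\kappa=\Phi''(\mu)v^2/2\ge c$. The model gives $\E_sY^2=\E_s\Phi(\dot b(f^*))$, and \eqref{eq:score} with $h=1$ gives $\E_s\dot b(f_S)=\E_s\dot b(f^*)$. Therefore
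\begin{equation}\label{eq:D1}
D_1(s)=\E_s\big[\Psi(sZ)-\Psi(u_s)\big],\qquad\mbox{and so}\qquad D_1(0)\le-c\epsilon^2.
\end{equation}

\medskip\noindent\emph{Step 3: small effect size.} Let $s\in(0,1]$ and suppose that $\epsilon\le s^2$. By Step~1, $\|u_s\|_\infty\le\epsilon+Cs$, so $h=u_s/s\in\F_S$ is bounded by $C$. Taylor's formula and \eqref{eq:dom} give
\[
\E_0\big[(1+\xi^2)\,|L_s-1-sZ\xi|\big]\le Cs^2,
\]
which controls the remainders below. From \eqref{eq:D1} and $\E_0[w|Z]=1$,
\begin{equation}\label{eq:e1}
D_1(s)/\kappa=s^2\big(\E_0[wZ^2]-\E_0h^2\big)+O(s^3).
\end{equation}
The equation $\E_s\dot b(f_S)=\E_s\dot b(f^*)$ yields $\E_sh=\E Z+O(s)=O(s)$. Since also $|R_S-w|\le Cs(1+\xi^2)$,
\begin{equation}\label{eq:e2}
D_2(s)=s^2\big(\E_0[wh^2]-\E_0h^2\big)+O(s^3).
\end{equation}
Next, the score equation \eqref{eq:score} for this $h$ expands to
\[
\E_0[h\xi]+s\,\E_0[hZ\xi^2]-sv\,\E_0h^2=O(s^2).
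\]
The score equation at effect size zero shows that $\E_0[h\xi]=\E_0[h(\dot b(\alpha+u_0)-\mu)]$, which is $O(\epsilon)=O(s^2)$. Thus $\E_0h^2=\E_0[whZ]+O(s)$. Inserting this in the sum of \eqref{eq:e1} and \eqref{eq:e2} completes a square:
\begin{equation}\label{eq:square}
D_1(s)/\kappa+D_2(s)=s^2\,\E_0\big[w(Z-h)^2\big]+O(s^3)\ge s^2\delta_S^2-C_1s^3,
\end{equation}
for a constant $C_1\ge B^2$.

Now take $s=\delta_S^2/(2C_1)$. If $\epsilon\le s^2$, the right side of \eqref{eq:square} is at least $c\delta_S^6$. If $\epsilon>s^2$, then $|D_1(0)|\ge c\delta_S^8$ by \eqref{eq:D1}. In both cases, there are $j\in\{1,2\}$ and $s_1\in[0,1]$ such that $F=D_j/C_0$ satisfies $|F|\le1$ on $\Omega$ and $|F(s_1)|\ge e^{-C\Lambda}$.

\medskip\noindent\emph{Step 4: zeros and small values.} We finish with a standard estimate of Cartan type. Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(s_1)=0$. It is a fixed Riemann map followed by a M\"obius map from a compact family. Hence $|\varphi(s)|\le r_2$ and $|\varphi(s)-\varphi(t)|\ge c|s-t|$ on $[0,1]$, where $r_2<1$ and $c$ depend only on $\rho$. Put $r_3=(1+r_2)/2$, and let $z_1,\ldots,z_k$ be the zeros of $F\circ\varphi^{-1}$ in $|z|<r_3$, with multiplicity. Jensen's formula gives $k\log(1/r_3)\le C\Lambda$, which proves the first claim.

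Divide $F\circ\varphi^{-1}$ by the Blaschke factors $r_3(z-z_i)/(r_3^2-\bar z_iz)$. On $|z|<r_3$, the quotient $F_1$ has no zeros and satisfies $|F_1|\le1$ and $|F_1(0)|\ge e^{-C\Lambda}$. Harnack's inequality for $-\log|F_1|$ then gives
\[
|F(s)|\ge e^{-C\Lambda}\,2^{-k}\prod_{i=1}^k|\varphi(s)-z_i|\qquad(s\in[0,1]).
\]
If $t_i\in[0,1]$ minimizes $|\varphi(t)-z_i|$, then $|\varphi(s)-z_i|\ge c|s-t_i|/2$. For $k\ge1$, the inequality of arithmetic and geometric means now shows that
\[
\int_0^1\prod_{i=1}^k|\varphi(s)-z_i|^{-1/(2k)}\,ds\le\frac1k\sum_{i=1}^k\int_0^1|\varphi(s)-z_i|^{-1/2}\,ds\le C.
\]
By Markov's inequality, $\prod_i|\varphi(s)-z_i|\ge(\eta/C)^{2k}$ outside a set of measure $\eta$. Since $k\le C\Lambda$ and $\eta\le1/2$, the second claim follows.
\end{proof}

Theorem~\ref{th:main} rules out the models that miss part of the causal predictor, which is enough to find the parents. Larger models, whose fit is distorted by descendants of $Y$, can be ruled out as well. With $G=\Phi'\circ\dot b$, consider the equations
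\begin{equation}\label{eq:cal}
\E_s\big[h^jG^{(j)}(f_S)\,(Y-\dot b(f_S))\big]=0\qquad(j=0,1,2,\ h\in\F_S).
\end{equation}
They amount to finitely many moment conditions. They hold whenever the fitted mean equals $\E_s[Y|\bX_S]$, as it does for the causal model.

\begin{teo}\label{th:unique}
Suppose that the family has at least three support points, that $\mu$ is not an atom, and that (A1) and (A2) hold for every $S$. Then, for all but finitely many $s\in[0,1]$:
\begin{enumerate}
\item every balanced set $S$ has $f^*\in\F_S$, so that, under (A3), $\PA$ is the unique minimal balanced set;
\item every balanced set $S$ that satisfies \eqref{eq:cal} has $f_S=f^*$ almost surely.
\end{enumerate}
\end{teo}
\begin{proof}
There are finitely many sets $S$, so the first claim follows from Theorems~\ref{th:basic} and~\ref{th:main}.

For the second, suppose that $S$ is balanced and satisfies \eqref{eq:cal} for infinitely many $s\in[0,1]$. By the argument of Step~1, all these conditions are analytic in $s$, so they hold on $[0,1]$. Then $Z\in\F_S$ by Theorem~\ref{th:main}, and $u_0=0$ by \eqref{eq:D1}. Hence $d=f^*-f_S$ belongs to $\F_S$ and $\|d\|_\infty\le Cs$. By strong convexity of $\Phi$ on $\dot b(K)$,
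\begin{align*}
0=D_1(s)&\le\E_s\big[G(f^*)(\dot b(f^*)-\dot b(f_S))\big]-c\,\E_sd^2\\
&=\E_s\big[G(f_S+d)(Y-\dot b(f_S))\big]-c\,\E_sd^2\ \le\ C\|d\|_\infty^3-c\|d\|_\infty^2.
\end{align*}
The last step expands $G$ to second order around $f_S$ and uses \eqref{eq:cal} and \eqref{eq:norm}. So $d=0$ for small $s$, and by analyticity for all $s\in[0,1]$.
\end{proof}

\begin{remark}
(i) If hidden causes make $Z$ lie in none of the spaces $\F_S$, then no set is balanced, apart from finitely many $s$. Such causes are therefore detected.

(ii) The condition on $\mu$ serves only to pass from $Z=h$ on $\{Y\ne\mu\}$ to $Z=h$ almost surely. It can be dropped if the parents are observed and $(\bX,Y)$ has a positive density with respect to a product measure.

(iii) For normal, gamma and inverse Gaussian targets, the population result does not require prior knowledge of $a$. Under (A1), as $t\to\infty$, the function $\log\E_se^{-tY}$ equals $at^2/2+O(t)$, $-a^{-1}\log t+O(1)$ and $-\sqrt{2t/a}+O(1)$, respectively. So the law of $Y$ determines $a$. This device is known from deconvolution with unknown noise variance \citep{matias02}.
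\end{remark}

\subsection{Characterization without a basis}

We now allow arbitrary regression functions and drop (A2). Let $m_S=\E_s[Y|\bX_S]$. We call $S$ \emph{Pearson invariant} at $s$ if, almost surely, $m_S\in\dot b(\Theta)$ and
\[
\Var_s(Y|\bX_S)=aV(m_S).
\]
Equivalently, the Pearson risk of $m_S$ equals $a$ under every reweighting of the law of $\bX_S$. The set of parents, when observed, has this property.

\begin{teo}\label{th:free}
Suppose that the family has at least three support points, that $\mu$ is not an atom, and that (A1) holds. Then, for all but finitely many $s\in[0,1]$, every Pearson invariant set $S$ has $m_S=\dot b(f^*)$ almost surely.
\end{teo}
\begin{proof}
It suffices to treat a set $S$ that is Pearson invariant for infinitely many $s\in[0,1]$. Using a regular conditional distribution, define $g_j(s)=\E_0[\xi^jL_s|\bX_S]$ for $j=0,1,2$, so that $\E_s[\xi^j|\bX_S]=g_j/g_0$. By \eqref{eq:dom} and a finite cover of $[0,1]$, these functions are almost surely analytic near $[0,1]$. The conditional laws of $Y$ for different $s$ are mutually absolutely continuous. As their mean is interior to the convex hull of the support for one $s$, it is so for all $s$.

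With $\tilde\Phi(t)=t^2+V(\mu+t)$, invariance reads
\begin{equation}\label{eq:inv}
g_2=g_0\,\tilde\Phi(g_1/g_0).
\end{equation}
Almost surely, this holds on a countably infinite subset of $[0,1]$, and hence on all of $[0,1]$. At $s=0$, we have $g_0=1$, $\E_0g_1=0$ and $\E_0\tilde\Phi(g_1)=v=\tilde\Phi(0)$. Strict convexity forces $g_1(0)=0$. So $g_2(0)=v$, that is, $\E_0[w|\bX_S]=1$.

Let $h=\E_0[wZ|\bX_S]$. Then $|h|\le B$ and $g_1'(0)=vh$. Differentiating \eqref{eq:inv} twice at zero gives
\[
\big(g_2-vg_0-\tilde\Phi'(0)g_1\big)''(0)=2\kappa h^2.
\]
The $P_0$-expectation of the function in brackets is $\E\Psi(sZ)$, whose second derivative at zero is $2\kappa\,\E Z^2$. Derivative and expectation commute by \eqref{eq:dom}, so $\E_0h^2=\E Z^2=\E_0[wZ^2]$. Conditioning on $\bX_S$ shows that $\E_0[wh^2]=\E_0[whZ]=\E_0h^2$. Hence $\E_0[w(Z-h)^2]=0$, and $Z$ is a function of $\bX_S$.

It follows that $\E_s[m_S|Z]=\dot b(f^*)$ for every $s$. Invariance also gives $\E_s\Phi(m_S)=\E_sY^2=\E_s\Phi(\dot b(f^*))$. This is the case of equality in Jensen's inequality, so $m_S=\dot b(f^*)$.
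\end{proof}

Condition (A1) leaves out unbounded predictors, such as a linear function of Gaussian covariates. For a Poisson target, we can remove every assumption on $Z$ and $\alpha$ by using the whole conditional distribution.

\begin{teo}\label{th:poisson}
Let the target in Definition~\ref{def:model} be Poisson, with any $\alpha\in\mathbb R$ and any real random variable $Z$. There is a set $\mathcal N\subset(0,\infty)$, with finitely many points in each bounded interval, such that for all $s\in(0,\infty)\setminus\mathcal N$, all $S$ and all measurable $f$,
\[
Y\,|\,\bX_S\sim\mathrm{Poisson}\big(e^{f(\bX_S)}\big)\quad\mbox{implies}\quad f(\bX_S)=f^*\ \mbox{almost surely}.
\]
\end{teo}
\begin{proof}
Fix $S$, and suppose that $Y$ given $\bX_S$ is Poisson, with mean $m_S>0$, for all $s$ in an infinite bounded set $I\subset(0,\infty)$. It suffices to show that $m_S=\lambda$ for all $s\in I$, where $\lambda=e^{\alpha+sZ}$.

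Let $p_y(\lambda)=e^{-\lambda}\lambda^y/y!$, and let $\pi_y$ be the law of $(Z,\bX_S)$ given $Y=y$ under $P_0$. The law of $Z$ under $\pi_y$ does not depend on $y$. Let $Q$ be the law of $\bX_S$ under $P_0$, and let $k_y$ be the $Q$-density of $\bX_S$ under $\pi_y$. With respect to counting measure times $Q$, the $P_s$-density of $(Y,\bX_S)$ is
\[
q_y(s)=k_y\,\E_{\pi_y}[p_y(\lambda)|\bX_S].
\]
For $s\in I$, we have $q_y=A\,p_y(m_S)$, where $A=\sum_yq_y$. Hence, $Q$-almost surely,
\begin{equation}\label{eq:three}
(y+1)\,q_{y-1}(s)\,q_{y+1}(s)-y\,q_y(s)^2=0\qquad(y\ge1).
\end{equation}

\medskip\noindent\emph{Step 1: continuation to zero effect size.} We use the following case of the Denjoy--Carleman theorem \citep[Theorem~1.3.8]{hormander90}. If a smooth function on a compact interval satisfies
\begin{equation}\label{eq:DC}
|F^{(j)}|\le C^{j+1}j!\,\{\log(j+2)\}^j\qquad(j\ge0)
\end{equation}
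for some $C$, and vanishes with all its derivatives at a point, then it is identically zero. By Rolle's theorem, the same conclusion holds if it has infinitely many zeros.

In this step, constants may depend on $y$ and $\alpha$. The entire function $\tau(t)=p_y(e^{\alpha+t})$ is bounded on the left half-plane. For $t<0$, Cauchy's estimate on the disc of radius $|t|$ thus gives $|t^j\tau^{(j)}(t)|\le Cj!$. For $t\ge0$, we have $|\tau|\le C\exp(-ce^t)$ on the unit disc around $t$, because $\cos1>0$. Using $e^{-x}\le\min\{1,j/x\}^j$ for $x>0$ and $j\ge1$, we obtain
\[
|t^j\tau^{(j)}(t)|\le Cj!\,\big[t\min\{1,je^{-t}/c\}\big]^j\le C^{j+1}j!\,\{\log(j+2)\}^j.
\]
So $s\mapsto\tau(sz)$ satisfies \eqref{eq:DC} on each compact subinterval of $(0,\infty)$, uniformly in $z\in\mathbb R$. Bounds of this form are preserved by averaging over $z$ and, by Leibniz's rule, by products. The left side of \eqref{eq:three} therefore satisfies \eqref{eq:DC}, for almost every value of $\bX_S$.

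Take a convergent sequence of distinct points of $I$. If its limit is positive, then almost surely \eqref{eq:three} holds for all $s>0$. In either case, \eqref{eq:three} holds along a sequence tending to zero. By bounded convergence, $q_y(s)\to k_y\,p_y(e^\alpha)$, and so $k_{y-1}k_{y+1}=k_y^2$. It follows that
\[
\int\big(\sqrt{k_{y-1}}-\sqrt{k_{y+1}}\big)^2\,dQ=2-2\int k_y\,dQ=0.
\]
Thus $k_{y-1}=k_y=k_{y+1}$ for all $y\ge1$. Since $Q$ is a mixture of these laws, every $k_y$ equals one.

\medskip\noindent\emph{Step 2: an entropy argument.} Fix $s\in I$. We now know that $\bX_S$ has law $Q$ under each $\pi_y$, and that $\E_{\pi_y}[p_y(\lambda)|\bX_S]=A\,p_y(m_S)$. With $\chi(t)=t\log t$, Jensen's inequality gives
\[
J_y=\E\chi(p_y(\lambda))-\E_Q\chi(A\,p_y(m_S))\ge0.
\]
Under $P_s$, the variables $m_S$ and $\lambda$ have the same law, because both Laplace transforms equal $\E_s(1-t)^Y$ for $t\in(0,1)$. Hence $\E_Q[A\chi(p_y(m_S))]=\E\chi(p_y(\lambda))$, which is finite since $\chi$ is bounded on $[0,1]$. From $\chi(Ap)=A\chi(p)+p\chi(A)$, we get $J_y=-\E_Q[p_y(m_S)\chi(A)]$. As $\chi$ is bounded below, we may sum over $y$:
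\[
0\le\sum_yJ_y=-\E_Q\chi(A)\le-\chi(\E_QA)=0.
\]
By strict convexity, $A=1$ and $p_y(\lambda)=p_y(m_S)$ holds $\pi_y$-almost surely, for every $y$.

For $y=0$, this says that $Z=(\log m_S-\alpha)/s$ under $\pi_0$. So there is one function $h$ of $\bX_S$ such that $m_S=e^{\alpha+sh}$, $Q$-almost surely, for each $s\in I$. For general $y$, it then says that, $\pi_y$-almost surely,
\[
ysZ-e^{\alpha+sZ}=ysh-e^{\alpha+sh}
\]
along our sequence in $I$. Both sides are entire in $s$, so they coincide. Their third derivatives at zero give $Z^3=h^3$. Hence $Z=h$ under every $\pi_y$, and $m_S=\lambda$ almost surely.
\end{proof}

\subsection{Population and empirical algorithms}

By Theorem~\ref{th:unique}, a population search can visit the sets in order of increasing size and stop at the first balanced one. It fits at most $N=\sum_{k\le|\PA|}\binom pk$ models. Algorithm~\ref{alg:emp} is the version for $n$ independent observations from $P_s$.

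\begin{algorithm}[tb]
\begin{enumerate}
\item Visit the sets $S\subset\{1,\ldots,p\}$ in order of increasing size.
\item Compute the maximum likelihood fit in $\F_S$. Skip $S$ if there is none.
\item Compute $\widehat D_1$ and $\widehat D_2$ from this fit, with sample means in place of expectations.
\item Return the first $S$ with $\max\{|\widehat D_1|,|\widehat D_2|\}\le n^{-1/4}$.
\end{enumerate}
\caption{Empirical search for the smallest balanced set.\label{alg:emp}}
\end{algorithm}

\begin{teo}\label{th:sample}
Assume (A3) and the conditions of Theorem~\ref{th:unique}. Let $\delta\in(0,B]$ satisfy $\delta\le\delta_S$ for all $S\ne\PA$ with $|S|\le|\PA|$, and let $\eta\in(0,1/2]$. For all $s\in[0,1]$ outside a set of measure at most $\eta$, Algorithm~\ref{alg:emp} returns $\PA$ with probability at least $1-\eta$ whenever
\[
n\ge(N/\eta)^{C\log(2B/\delta)}.
\]
\end{teo}
\begin{proof}
Fix $S$, $s$ and $0<t\le c$, and use the basis $\psi$ from the proof of Theorem~\ref{th:main}. At the population coefficient $\bbeta(s)$, the empirical versions of $D_1$ and $D_2$ are fixed polynomials in a few sample means. Consider these means, together with the sample means of the score, of $\psi\psi^\top$ and of $Y^2$. There are at most $C$ of them, each with variance at most $C/n$ by \eqref{eq:dom}. By Chebyshev's inequality, all are within $t$ of their expectations with probability at least $1-C/(nt^2)$.

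On this event, \eqref{eq:norm} shows that the average log-likelihood is $c$-strongly concave on a ball of constant radius around $\bbeta(s)$. Its gradient at the centre is $O(t)$, so its maximizer exists and lies within $Ct$ of $\bbeta(s)$. The empirical versions of $D_1$ and $D_2$ are $C$-Lipschitz on this ball. Hence $|\widehat D_j-D_j(s)|\le Ct$.

Take $t=cn^{-1/4}$ and apply a union bound. With probability at least $1-CNn^{-1/2}$, the errors are at most $n^{-1/4}$ for all $N$ sets, and then $\PA$ passes the test in step~4. Now apply Theorem~\ref{th:main}, with $\eta/N$, to each of the other sets. Outside a set of $s$ of measure $\eta$, they all have $\max_j|D_j(s)|\ge(\eta/N)^{C\log(2B/\delta)}$. For the stated $n$, with a large enough constant, this margin exceeds $2n^{-1/4}$ and $CNn^{-1/2}\le\eta$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we first show that exceptional values cannot be avoided by any method. We then return to the two cases emphasized by \citet{polinelli24}, Poisson and logistic regression.

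\subsection{Exceptional values: population scenario}

Let a binary $X_1$ be the only parent of $Y$, and choose any $s_2,\ldots,s_p\in(0,1]$. Given $Y$, draw children $X_2,\ldots,X_p$ independently, where $X_j$ follows the conditional law of $X_1$ given $Y$ at effect size $s_j$. These mechanisms do not depend on $s$. At $s=s_j$, the joint law is unchanged when $X_1$ and $X_j$ are swapped. It is then also generated by a model in which $X_j$ is the only parent. So, in every family, identification can fail on any prescribed finite set of effect sizes.

The condition on $\mu$ cannot simply be omitted either. Let $Y$ be binomial with two trials, let $\alpha=0$, and let $Z=X_1$ be uniform on $\{-1,1\}$. Here $\mu=1$ is an atom. Put $X_2=-X_1$ if $Y=1$, and $X_2=X_1$ otherwise. Since $P_s(Y=1|X_1)$ does not depend on $X_1$, the joint law is symmetric in $X_1$ and $X_2$ for every $s$.

\subsection{Ordinary Pearson risk: causal Poisson regression}

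Consider the chain $X_1\to Y\to X_2$, where $X_1$ is binary and $Y$ given $X_1$ is Poisson with mean $\lambda=e^{\alpha+sZ}$. Let $X_2$ be a noisy record of presence: it is Bernoulli with probability $\gamma_1$ if $Y>0$ and $\gamma_0$ if $Y=0$, where $0<\gamma_0<\gamma_1<1$. Take $S=\{1,2\}$, and let $\F_S$ contain all functions of $\bX$, so that the fitted mean is $m_S$.

For $y\ge1$, we have $P_s(Y=y|\bX)=\omega\,p_y(\lambda)$. The factor $\omega$ does not depend on $y$, and is above one if $X_2=1$ and below one if $X_2=0$. Hence $m_S=\omega\lambda\ne\lambda$ and $\E_s[Y(Y-1)|\bX]=\lambda m_S$, which gives
\[
\E_sR_S=\E_s[1+\lambda-m_S]=1.
\]
This non-causal fit has the Pearson risk of the causal one for every $\alpha$, every $s$ and every law of $X_1$. It also has a higher expected likelihood, so an information criterion prefers it in large samples. In contrast, $D_1(s)=-\E_s(m_S-\lambda)^2<0$ for every $s$.

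A second example shows why we vary the effect size and not the intercept. Let $X_1$ be standard exponential, let $Y$ given $X_1$ be Poisson with mean $e^\alpha X_1$, and let $X_2$ given $Y$ be gamma with shape $Y+1$ and unit rate. With $t=e^\alpha/(1+e^\alpha)$, the density of $(Y,X_2)$ is $(1-t)(tx_2)^ye^{-x_2}/y!$. So $Y$ given its child $X_2$ is exactly Poisson for every $\alpha$.

\subsection{Two support points: causal logistic regression}

Let $Y$ and all covariates be binary, with any strictly positive joint law, and let $\F_S$ contain all functions of $\bX_S$. A binary variable with conditional mean $m_S$ has conditional variance $m_S(1-m_S)$. Hence every set $S$ is balanced and has Pearson risk one. Theorem~3 of \citet{polinelli24} therefore fails on an open set of logistic models.

No other criterion can repair this for all mechanisms, in line with the known non-identifiability of Bernoulli graphs \citep{park18,bodik25a}. Indeed, for every $\alpha$ and $s$, a positive binary chain $X_1\to Y\to X_2$ has the same law as the reversed chain, in which $Y$ follows a linear logistic regression on $X_2$. Every two-point family is an affine image of the Bernoulli family. Thus the requirement of three support points is necessary as well as sufficient.

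\section{Conclusion}

We have shown that the causal model of a non-binary exponential family target can be identified from one environment without assuming that the rest of the system is generic. For bounded bases and any fixed mechanisms, two moment conditions single out the parents at all but finitely many effect sizes in a bounded range. The bounds on the number of exceptions and on the sample size depend on the mechanisms only through regularity constants and the distances $\delta_S$. For a Poisson target, identification holds for an arbitrary predictor.

Two questions remain open. We have not determined whether the logarithmic factors in Theorems~\ref{th:main} and~\ref{th:sample} are optimal. Moreover, Theorem~\ref{th:poisson} uses the whole conditional distribution, and we do not know whether finitely many moment conditions suffice for unbounded predictors under arbitrary mechanisms.

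\end{document}
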